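\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks[4]

\begin{document}
\title{On the growth factor of the block Aasen algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block Aasen algorithm, on which the two-stage symmetric indefinite solver of LAPACK is based, computes $PAP^T=LTL^T$, where $T$ is banded and its half-bandwidth is the block size $b$. We prove that in exact arithmetic, with partial pivoting in the panels, the supremum of its growth factor over real symmetric matrices of order $n$ is
\[
\binom nb\, n^{\frac14\log_2 n}\,2^{O(b+\log n)}.
\]
The estimate is two-sided and uniform in $1\le b<n$. The supremum never exceeds $2^{n-1}$, and it equals $2^{n-1}$ exactly when $2b+1\le n\le 3b+2$. We also show that the binomial factor is caused by the panel pivoting. If each panel is instead expressed through $b$ of its rows with coefficients bounded by $\tau\ge1$, which makes $T$ block tridiagonal, then the supremum is $n^{\frac14\log_2 n+O(\log(2b\tau))}$.
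\end{abstract}

\section{Introduction}

Given a symmetric matrix $A\in\mathbb R^{n\times n}$ and a block size $1\le b<n$, the block Aasen algorithm of Ballard et al.\ \cite{ballard} computes
\[
PAP^T=LTL^T .
\]
Here $P$ is a permutation matrix and $T$ is symmetric with $t_{ij}=0$ for $|i-j|>b$. The unit lower triangular matrix $L$ has $|l_{ij}|\le1$ and agrees with the identity in its first $b$ columns. To describe the algorithm, partition the indices into $N=\lceil n/b\rceil$ blocks of size $b$, the last possibly smaller, and put $H=TL^T$. Step $\nu$ obtains $T_{\nu\nu}$ and $H_{1:\nu,\nu}$ from the blocks already known. If $\nu<N$, it then factors the \emph{panel}
\begin{equation}\label{eq:panel}
V_\nu=A_{\nu+1:N,\,\nu}-L_{\nu+1:N,\,1:\nu}\,H_{1:\nu,\,\nu}
\quad\text{as}\quad V_\nu=L_{\nu+1:N,\,\nu+1}\,H_{\nu+1,\,\nu}
\end{equation}
by Gaussian elimination with partial pivoting, applies the interchanges symmetrically, and sets $T_{\nu+1,\nu}=H_{\nu+1,\nu}L_{\nu\nu}^{-T}$. The case $b=1$ is Aasen's original method \cite{aasen}. Larger blocks reduce communication, and they are used in the LAPACK routines \texttt{xSYTRF\_AA\_2STAGE}.

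The backward error is governed by the growth factor $\max|t_{ij}|/\max|a_{ij}|$. Let $\rho(n,b)$ be its supremum, in exact arithmetic, over all nonzero symmetric $A$. Higham \cite{higham} gave the bound $\rho(n,1)\le4^{n-2}$ and left its attainability open. Cheng \cite{cheng} attained it for $n=3$ and ran numerical searches for $n=4,5$. Feng and Lu \cite{fenglu} improved the bound to $2^{n-1}$, and showed that this is sharp for $n=4,5$ but not for $n\ge6$. For general $b$ the elementary bound is $4^{n-b-1}$, and we know of no earlier result that determines how much stability is lost by blocking.

In this paper, we prove that
\begin{equation}\label{eq:main}
\log_2\rho(n,b)=\frac14\log_2^2n+b\log_2\frac nb+O(b+\log n),\qquad 1\le b<n .
\end{equation}
Here and below, $O(x)$ denotes a quantity whose absolute value is at most an absolute constant times $x$. Thus blocking multiplies the worst-case growth by $\binom nb$, up to a factor $2^{O(b+\log n)}$. We also find $\rho(n,b)$ exactly for $n\le3b+2$, and show that $\rho(n,b)=2^{n-1}$ if and only if $2b+1\le n\le3b+2$. The threshold of Feng and Lu is the case $b=1$. Finally, we prove that rank revealing pivoting in the panels removes the binomial factor. With a fixed bound on its multipliers, the growth is then $n^{O(\log n)}$ for all block sizes.

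The closest results of this type concern Gaussian elimination. Wilkinson \cite{wilkinson} and Foster \cite{foster} derived quasi-polynomial upper bounds for complete and rook pivoting from Hadamard's inequality. Shah and Urschel \cite{shah} recently proved quasi-polynomial lower bounds for both. We follow Wilkinson in applying Hadamard's inequality at every scale. However, $\det T$ says nothing about the size of a band matrix $T$. We therefore replace products of pivots by the sum of the absolute values of all $k\times k$ minors of $T$.

Section \ref{sec:minors} bounds the entries and minors of $T$. Section \ref{sec:growth} derives the upper bounds on $\rho(n,b)$ and constructs matching examples. Section \ref{sec:rr} treats rank revealing panel pivoting, and Section \ref{sec:conclusion} concludes. Throughout, $\log=\log_2$, $\|X\|=\max|x_{ij}|$, $E$ is an identity matrix, and $\one$ is a vector of ones. We absorb $P$ into $A$ and scale so that $\|A\|\le1$.

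\section{Upper bounds on entries and minors of \texorpdfstring{$T$}{T}}\label{sec:minors}

Call a pair $(L,T)$ of order $n$ \emph{admissible} if $L$ and $T$ have the form stated at the start of the Introduction. Our first lemma removes the algorithm from the problem.

\begin{lemma}\label{le:pairs}
$\rho(n,b)$ is the maximum of $\|T\|$ over the admissible pairs with $\|LTL^T\|\le1$.
\end{lemma}
\begin{proof}
These pairs form a compact set, because $L^{-1}$ is bounded, and every output of the algorithm is admissible. Conversely, take an admissible pair with $|l_{ij}|<1$ for $i>j$ and with all $t_{j+b,j}\ne0$. Each block $H_{\nu+1,\nu}$ is upper trapezoidal with nonzero diagonal. By induction on $\nu$, the algorithm applied to $LTL^T$ makes no interchange in \eqref{eq:panel} and returns $(L,T)$. Such pairs are dense among the admissible ones, and $\|T\|/\|LTL^T\|$ is continuous for $T\neq0$.
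\end{proof}

From now on we write
\[
A=LTL^T,\qquad \|A\|\le1,\qquad G=LT=AL^{-T}.
\]
For an admissible pair, $g_{ij}=0$ when $i<j-b$. The next lemma extends the entrywise bound of \cite{fenglu}.

\begin{lemma}\label{le:entries}
For an admissible pair, $|t_{ij}|\le\min\{2^{i-1},\,4^{n-b-1}\}$ whenever $i\le j$.
\end{lemma}
\begin{proof}
Let $v^{(i)}$ be row $i$ of $L^{-1}$, written as a column. Then $v^{(i)}_i=1$ and
\begin{equation}\label{eq:v}
v^{(i)}_r=-\sum_{s>r}v^{(i)}_s\,l_{sr}\quad(r<i),\qquad\text{so}\qquad \sum_{r\ge i-d}|v^{(i)}_r|\le2^d\quad(d\ge0).
\end{equation}
For $i\le b$ the vector $v^{(i)}$ is a coordinate vector. For $i>b$ its first $b$ entries vanish, so $\|v^{(i)}\|_1\le2^{i-b-1}$. The identity $t_{ij}=(v^{(i)})^TAv^{(j)}$ now gives the second bound, and also the first when $j\le b$. If $j>b$ and $j-b\le i\le j$, then
\begin{equation}\label{eq:tij}
t_{ij}=\sum_{r=j-b}^{i}v^{(i)}_r\,g_{rj},\qquad g_{rj}=(Av^{(j)})_r ,
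\end{equation}
and hence $|t_{ij}|\le2^{i-j+b}\,2^{j-b-1}=2^{i-1}$.
\end{proof}

We now turn to minors. For a $k$-subset $I$ of $\{1,\dots,n\}$, let $I_1<\dots<I_k$ be its elements and $\sigma(I)$ their sum. Let $X[I,J]=|\det X_{I,J}|$. With $I,J,K$ ranging over $k$-subsets, define
\[
\Phi_k=\sum_{I,J}T[I,J],\qquad \alpha_J=\max_KG[K,J],\qquad \Gamma_k=\sum_J\alpha_J ,
\]
and put $\Phi_k=0$ for $k>n$. Note that $\|T\|\le\Phi_1$. We bound each of the sequences $\Phi$ and $\Gamma$ by the other. One direction needs no band structure.

\begin{lemma}\label{le:double}
If $T$ is symmetric and $\|L\|\le\tau$, where $\tau\ge1$, then
\[
\Gamma_k^2\le(8\tau)^{2k}\max_{k\le j\le2k}k^{j/2}\,\Phi_j,\qquad 1\le k\le n .
\]
\end{lemma}
\begin{proof}
Fix $k$-subsets $I,J,K,K'$. Let $X$ consist of rows $I$ of $E$ followed by rows $K$ of $L$. Let $Y$ consist of rows $J$ of $E$ followed by rows $K'$ of $L$. Then
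\[
XTY^T-\begin{pmatrix}0&0\\0&A_{K,K'}\end{pmatrix}
=\begin{pmatrix}T_{I,J}&(G_{K',I})^T\\G_{K,J}&0\end{pmatrix},
\]
and the determinant of the right side has absolute value $G[K',I]\,G[K,J]$.

Expand the determinant of the left side in complementary minors of its two terms. For each $0\le r\le k$ we get $\binom kr^2$ products. One factor is a minor of $A$ of order $k-r$, which is at most $k^{(k-r)/2}$ in absolute value by Hadamard's inequality. The other is a minor of $XTY^T$ of order $k+r$ that uses all of the first $k$ rows and columns. Expand this factor by the Cauchy--Binet formula. The minor of $X$ on a column set $I^+$ vanishes unless $I^+\supseteq I$. In that case it is, up to sign, a minor of $L$ of order $r$, so its absolute value is at most $(\tau\sqrt k)^r$. The same holds for $Y$. Maximizing over $K$ and $K'$ gives
\[
\alpha_I\alpha_J\le\sum_{r=0}^k\binom kr^2\tau^{2r}k^{(k+r)/2}
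\sum_{\substack{I^+\supseteq I,\ J^+\supseteq J\\|I^+|=|J^+|=k+r}}T[I^+,J^+].
\]
Now sum over $I$ and $J$. Each pair $(I^+,J^+)$ occurs $\binom{k+r}k^2\le16^k$ times, and $\sum_r\binom kr^2\le4^k$.
\end{proof}

For the other direction we use the following observation:
\begin{equation}\label{eq:zero}
\text{if $x_{ij}=0$ for $i<j-c$, then $X[K,J]=0$ unless $K_s\ge J_s-c$ for all $s$.}
\end{equation}
Indeed, if $K_s<J_s-c$, then $X_{K,J}$ contains a zero block with $s$ rows and $k-s+1$ columns.

\begin{lemma}\label{le:inverse}
Let $L$ be unit lower triangular with $\|L\|\le1$. Then $L^{-1}[I,K]=0$ unless $K_s\le I_s$ for all $s$. In that case, with $d=\sigma(I)-\sigma(K)$,
\[
L^{-1}[I,K]\le\min\{2^d,\ (1+d/n)^n\}.
\]
\end{lemma}
\begin{proof}
The first assertion is \eqref{eq:zero} with $c=0$. Assume that $K_s\le I_s$ for all $s$. The integers $h(p)=|K\cap[1,p]|-|I\cap[1,p]|$, $1\le p\le n$, are then nonnegative and have sum $d$. By Jacobi's identity, $L^{-1}[I,K]=L[K^c,I^c]$.

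If $p$ is the $r$th element of $K^c$, then exactly $r+h(p)$ elements of $I^c$ are at most $p$. Hence row $r$ of $L_{K^c,I^c}$ is supported in its first $r+h(p)$ columns. Build a nonzero term of the determinant row by row. The earlier rows occupy $r-1$ of these columns, which leaves at most $1+h(p)$ choices in row $r$. Thus $L^{-1}[I,K]\le\prod_{p=1}^n(1+h(p))$. The two bounds follow from $1+h\le2^h$ for integers $h\ge0$ and from the arithmetic--geometric mean inequality.
\end{proof}

The next lemma lets us sum over row sets without losing a power of $b$. It is a version for minors of Carlson's inequality \cite{carlson}.

\begin{lemma}\label{le:carlson}
Let $X\in\mathbb R^{n\times k}$, and let $x_I$ be the absolute value of its minor on the rows $I$. If $x_I\le c_0$ and $x_I\le c_12^{\sigma(I)}$ for all $k$-subsets $I$, then
\[
\sum_Ix_I\,2^{-\sigma(I)/2}\le48^k\sqrt{c_0c_1}.
\]
\end{lemma}
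\begin{proof}
We may assume that $X$ has rank $k$. Let $\Delta=\diag(2^{-1},\dots,2^{-n})$ and $0<h\le1$. For any real $c$, the weights $w_i=4^{h(i-c)}+4^{-h(i-c)}$ satisfy $\sum_i w_i^{-1}\le2/(1-4^{-h})\le3/h$. Given $y\ne0$, choose $c$ so that $\sum_i w_iy_i^2=2\|\Delta^hy\|_2\|\Delta^{-h}y\|_2$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:carlson}
\|y\|_1^2\le(6/h)\,\|\Delta^hy\|_2\,\|\Delta^{-h}y\|_2 .
\end{equation}

Let $f_p(\lambda)$ be the $\ell_p$ norm of $(x_I2^{-\lambda\sigma(I)})_I$, which lists the absolute maximal minors of $\Delta^\lambda X$. Fix $\lambda$ and $h$. Multiplying $X$ on the right by a matrix of determinant $\pm1$ does not change the $x_I$. We may therefore assume that the two positive definite matrices $X^T\Delta^{2(\lambda\pm h)}X$ are both diagonal. If $y_1,\dots,y_k$ are the columns of $\Delta^\lambda X$, then $f_1(\lambda)\le\prod_s\|y_s\|_1$, and $f_2(\lambda\pm h)=\prod_s\|\Delta^{\pm h}y_s\|_2$ by Cauchy--Binet. So \eqref{eq:carlson} gives
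\[
f_1(\lambda)^2\le(6/h)^kf_2(\lambda-h)f_2(\lambda+h).
\]
We also have $f_2^2\le f_1f_\infty$, and $f_\infty(\lambda)\le c_0^{1-\lambda}c_1^\lambda$ on $[0,1]$. Hence the function $F(\lambda)=f_1(\lambda)/(c_0^{1-\lambda}c_1^\lambda)$ satisfies
\[
F(\lambda)^2\le(6/h)^k\sqrt{F(\lambda-h)F(\lambda+h)}\qquad\text{if }\lambda\pm h\in[0,1].
\]
Put $\delta(\lambda)=\min\{\lambda,1-\lambda\}$, and let $\kappa$ be the maximum of $\delta^kF$ on $[0,1]$. Apply the last inequality at a maximizer, with $h=\delta/2$. It gives $\kappa^2\delta^{-2k}\le(12/\delta)^k(2/\delta)^k\kappa$. Thus $\kappa\le24^k$ and $F(1/2)\le48^k$.
\end{proof}

\begin{lemma}\label{le:band}
For an admissible pair and $1\le k\le n$,
\[
\Phi_k\le\min\Big\{2^{(b+13)k},\ (2b+1)^{2k}\Big(1+\frac{2kb}n\Big)^n\Big\}\,\Gamma_k .
\]
\end{lemma}
\begin{proof}
Apply Cauchy--Binet to $T=L^{-1}G$. By \eqref{eq:zero},
\begin{equation}\label{eq:cb}
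T[I,J]\le\alpha_J\sum_{K:\ J_s-b\le K_s\le I_s\ \forall s}L^{-1}[I,K].
\end{equation}
Moreover, $T[I,J]=0$ unless $|I_s-J_s|\le b$ for all $s$. For fixed $J$, at most $(2b+1)^{2k}$ pairs $(I,K)$ remain, and each has $\sigma(I)-\sigma(K)\le2kb$. Lemma \ref{le:inverse} gives the second bound.

For the first, insert $L^{-1}[I,K]\le2^{\sigma(I)-\sigma(K)}$ into \eqref{eq:cb} and sum a geometric series in each $K_s$. This gives
\[
T[I,J]\le2^{k(b+1)+\sigma(I)-\sigma(J)}\alpha_J .
\]
Lemma \ref{le:carlson}, applied to columns $J$ of $T$, now shows that
\[
\sum_IT[I,J]\,2^{(\sigma(J)-\sigma(I))/2}\le48^k\,2^{k(b+1)/2}\Big(\alpha_J\max_IT[I,J]\Big)^{1/2}.
\]
Sum over $J$. The left side is then at least $\Phi_k$, because $T[I,J]=T[J,I]$ and $x+x^{-1}\ge2$ for $x>0$. The right side is at most $48^k2^{k(b+1)/2}\sqrt{\Gamma_k\Phi_k}$ by Cauchy--Schwarz. Since $2\cdot48^2<2^{13}$, the first bound follows.
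\end{proof}

\section{Growth factor bounds for the block Aasen algorithm}\label{sec:growth}

The preceding lemmas compare minors of order $k$ with minors of order at most $2k$. We solve this recursion in a form that also serves in Section \ref{sec:rr}.

\begin{lemma}\label{le:rec}
Let $n\ge2$, let $T\ne0$ be symmetric, and let $\|L\|\le\tau$, where $\tau\ge1$. Suppose that $\Phi_k\le2^{k\beta(k)}\Gamma_k$ for $1\le k\le n$, where $\beta:(0,\infty)\to[0,\beta_0]$ is continuous and nonincreasing. Then
\[
\log\|T\|\le\frac14\log^2n+\int_0^{\log n}\beta(2^t)\,dt+O\big(\beta_0+\log(2\tau)\log n\big).
\]
\end{lemma}
\begin{proof}
For $1\le x\le2n$, define
\[
\psi(x)=\int_{\log x}^{\log(2n)}\Big(\beta(2^{t-1})+\frac t2+\log(8\tau)\Big)\,dt .
\]
The integrand lies between $0$ and $\Lambda=\beta_0+\frac12\log(2n)+\log(8\tau)$. Since $\beta$ is nonincreasing,
\begin{equation}\label{eq:psi}
\psi(k)-\psi(2k)>\beta(k)+\tfrac12\log k+\log(8\tau),\qquad1\le k\le n.
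\end{equation}
Let $\kappa$ be the least number such that $\Phi_j\le2^{j(\kappa+\psi(j))}$ for $1\le j\le n$, and let equality hold at $j=k$.

Suppose that $\kappa\ge2\Lambda$. Then $x(\kappa+\psi(x))$ increases on $[1,2n]$, as its derivative is at least $\kappa-\Lambda/\ln2$. The hypothesis and Lemma \ref{le:double} therefore give
\[
k(\kappa+\psi(k))\le k\beta(k)+k\log(8\tau)+\tfrac12\big(k\log k+2k(\kappa+\psi(2k))\big),
\]
which contradicts \eqref{eq:psi}. Hence $\log\|T\|\le\log\Phi_1\le2\Lambda+\psi(1)$, and evaluating $\psi(1)$ proves the lemma.
\end{proof}

For an admissible pair, Lemma \ref{le:band} allows us to take $\tau=1$, $\beta_0=b+13$ and
\[
\beta(x)=\min\Big\{b+13,\ 2\log(2b+1)+\frac nx\log\Big(1+\frac{2xb}n\Big)\Big\}.
\]
Use the first expression for $x\le n/b$ and the second for $x>n/b$. Then
\[
\int_0^{\log n}\beta(2^t)\,dt\le(b+13)\log\frac nb+2\log b\,\log(2b+1)+b\int_0^\infty2^{-s}\log(1+2^{s+1})\,ds .
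\]
The last two terms are $O(b)$. By Lemma \ref{le:pairs},
\begin{equation}\label{eq:upper}
\log\rho(n,b)\le\frac14\log^2n+b\log\frac nb+O(b+\log n).
\end{equation}

Next we examine the bound $\rho(n,b)\le2^{n-1}$ of Lemma \ref{le:entries}. Suppose that equality holds for some $n\ge3b+3$. By Lemmas \ref{le:pairs} and \ref{le:entries}, some admissible pair has $|t_{nn}|=2^{n-1}$. Put $v=v^{(n)}$. Equality in the estimate of \eqref{eq:tij} requires $\|v\|_1=2^{n-b-1}$, and so
\[
|v_r|=\sum_{s>r}|v_s|,\qquad b<r<n .
\]
After a similarity by a diagonal sign matrix, and a change of sign of $T$ if needed, we have $v_r>0$ for $r>b$ and $t_{nn}>0$. Then \eqref{eq:v} forces $l_{sr}=-1$ for $b<r<s$, and \eqref{eq:tij} forces $a_{rj}=1$ for $r\ge n-b$ and $j>b$.

Since $g_{b+1,r}=0$ for $r>2b+1$, the entry $a_{b+1,j}=\sum_{r\le2b+1}g_{b+1,r}\,l_{jr}$ is the same for all $j>2b+1$. It therefore equals $a_{b+1,n}=1$. Take $j=n-b-1>2b+1$. Then $a_{j,b+1}=a_{jn}=1$, and
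\[
0=g_{jn}=(Av)_j\ge v_{b+1}+v_n-\sum_{b+1<r<n}v_r=2v_n=2 ,
\]
a contradiction. We have now proved all the upper bounds in the following two theorems.

\begin{theorem}\label{th:main}
Uniformly for $1\le b<n$, the worst-case growth factor of the block Aasen algorithm with partial pivoting satisfies \eqref{eq:main}. Equivalently,
\[
\rho(n,b)=\binom nb\,n^{\frac14\log_2n}\,2^{O(b+\log n)} .
\]
\end{theorem}

\begin{theorem}\label{th:exact}
We have $\rho(n,b)=4^{n-b-1}$ for $b<n\le2b+1$, and $\rho(n,b)=2^{n-1}$ for $2b+1\le n\le3b+2$. For $n\ge3b+3$ we have $\rho(n,b)<2^{n-1}$.
\end{theorem}

The two forms of Theorem \ref{th:main} agree because $(n/b)^b\le\binom nb\le(en/b)^b$. It remains to construct examples for the lower bounds. They rest on the fact that $b+1$ consecutive columns of $L$ can imitate one column with multipliers as large as $2^{b+1}-1$.

\begin{lemma}\label{le:blow}
Let $B=MDM^T$, where $M$ is unit lower triangular, $D=\diag(d_j)$ and $\|B\|\le1$. Suppose that the integers $1\le s_j\le b+1$ satisfy $\sum_js_j\le n-b$ and $|m_{ij}|\le2^{s_j}-1$ for $i>j$. Then $\rho(n,b)\ge4^{s_j-1}|d_j|$ for every $j$.
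\end{lemma}
\begin{proof}
Use blocks of sizes $s_j$, and put $w_j=(1,2,\dots,2^{s_j-1})^T$. Let $T$ be block diagonal with blocks $d_jw_jw_j^T$, so that its half-bandwidth is at most $b$. Let $L_{jj}$ be unit lower triangular with all entries below the diagonal equal to $-1$, as in Wilkinson's example for partial pivoting. For $i>j$, let
\[
L_{ij}=\frac{m_{ij}}{2^{s_j}-1}\,\one\one^T .
\]
Then $\|L\|\le1$, and $L_{ij}w_j=m_{ij}\one$ for all $i\ge j$. Hence block $(i,j)$ of $LTL^T$ is $B_{ij}\one\one^T$. Pad $L$ with identity matrices and $T$ with zeros, placing $b$ new indices first and any others last. The resulting pair of order $n$ is admissible, and Lemma \ref{le:pairs} applies.
\end{proof}

For $n\le2b+1$, the choice $B=(1)$, $s_1=n-b$ gives $\rho(n,b)\ge4^{n-b-1}$. For $2b+2\le n\le3b+2$, take $s_1=n-2b-1$, $s_2=b+1$, $\theta=2^{s_1}-1$ and
\[
B=\begin{pmatrix}-1/\theta&1\\1&1\end{pmatrix}
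=\begin{pmatrix}1&0\\-\theta&1\end{pmatrix}
\begin{pmatrix}-1/\theta&0\\0&1+\theta\end{pmatrix}
\begin{pmatrix}1&-\theta\\0&1\end{pmatrix}.
\]
Then $\rho(n,b)\ge4^b2^{s_1}=2^{n-1}$. This completes the proof of Theorem \ref{th:exact}.

For large $n$ we need a matrix whose Schur complement gains a large factor each time its order is halved. With multipliers bounded by one, such a matrix has quasi-polynomial growth under rook pivoting, a phenomenon established in \cite{shah}. We need symmetry, explicit constants and multiplier bounds that vary with the scale, so we give a full construction. It uses the classical estimate for character sums of binary quadratic forms \cite[Chapter 15]{ms}.

\begin{lemma}\label{le:example}
Let $1\le a<p$ be integers, and let $\mu_\ell\ge2^{3+(\ell-a)/2}$ for $a\le\ell<p$. There is a matrix $B=MDM^T$ of order $2^p-2^a$, with $\|B\|\le1$ and $D$ diagonal, that has the following properties. The matrix $M$ is block lower triangular, with identity diagonal blocks of orders $2^{p-1},2^{p-2},\dots,2^a$. The entries below the block of order $2^\ell$ are at most $4\mu_\ell2^{-\ell/2}$ in absolute value. Finally,
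\[
\|D\|\ge\frac1{2\mu_a}\prod_{\ell=a+1}^{p-1}\mu_\ell .
\]
\end{lemma}
\begin{proof}
Index the coordinates of $\mathbb R^{2^\ell}$ by $u\in\mathbb F_2^\ell$, with the last bit selecting the half of the vector. Let $|u|=\sum_iu_i\in\mathbb F_2$, and put
\[
q_k(u)=\sum_{1\le i<j,\ i+j=k+1}u_iu_j,\qquad0\le k\le\ell .
\]
A \emph{chirp of type $k$} is a vector with entries $2^{-\ell/2}(-1)^{q_k(u)+\xi\cdot u}$, for some $\xi\in\mathbb F_2^\ell$. We claim that
\begin{equation}\label{eq:chirp}
|x^Ty|\le2^{-(\ell-1)/2}\quad\text{for chirps $x$ of type $k<\ell$ and $y$ of type $\ell$.}
\end{equation}
Indeed, $x^Ty=2^{-\ell}\sum_u(-1)^{f(u)}$, where $f(u+v)=f(u)+f(v)+u^TQv$ and $Q$ is the alternating matrix of $q_k+q_\ell$. This matrix vanishes below its antidiagonal. Its antidiagonal entries are $1$, except for the central one when $\ell$ is odd. So $Q$ has rank at least $\ell-1$, and \eqref{eq:chirp} follows from
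\[
\Big(\sum_u(-1)^{f(u)}\Big)^2=\sum_v(-1)^{f(v)}\sum_u(-1)^{u^TQv}\le2^\ell\,|\ker Q|\le2^{\ell+1}.
\]

Let $S_\ell=\diag((-1)^{|u|})$, so that $S_{\ell+1}=S_\ell\oplus(-S_\ell)$. Define
\[
Z_\ell(u,\xi)=2^{-(\ell+1)/2}\big(1+(-1)^{|u|+|\xi|}\big)(-1)^{q_\ell(u)+\sum_{i<\ell}u_i\xi_i}.
\]
This matrix preserves the two parity classes, and on each of them it is a normalized Hadamard matrix. Thus $Z_\ell$ is orthogonal and commutes with $S_\ell$. Each of its columns is a combination of two chirps of type $\ell$ with coefficients $\pm2^{-1/2}$.

Choose $\phi_\ell\in(0,\pi/4)$ with $\tan2\phi_\ell=\mu_\ell$, and put $\epsilon_\ell=\pi/4-\phi_\ell$. Then $\epsilon_\ell\le1/(2\mu_\ell)$, so $\sum_\ell\epsilon_\ell<1/4$. Let $U_a$ be the orthogonal matrix whose rows are the chirps of type $0$ in $\mathbb R^{2^a}$. Define further orthogonal matrices by
\[
U_{\ell+1}=\begin{pmatrix}\cos\phi_\ell\,Z_\ell^T&\sin\phi_\ell\,Z_\ell^T\\-\sin\phi_\ell\,U_\ell&\cos\phi_\ell\,U_\ell\end{pmatrix}.
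\]
A row of $U_{\ell+1}$ is a combination of $(x,x)/\sqrt2$ and $(x,-x)/\sqrt2$, where $x$ is a row of $Z_\ell^T$ or $U_\ell$. The absolute values of the two coefficients add up to $\cos\epsilon_\ell+\sin\epsilon_\ell\le1+\epsilon_\ell$. The maps $x\mapsto(x,\pm x)/\sqrt2$ send chirps to chirps of the same type. By induction, each row of $U_\ell$ is a combination of chirps of types less than $\ell$, with coefficients of $1$-norm at most
\[
\sqrt2\prod_{j=a}^{\ell-1}(1+\epsilon_j)\le\sqrt2\,e^{1/4}<2 .
\]
Together with \eqref{eq:chirp}, this gives
\begin{equation}\label{eq:flat}
\|U_\ell Z_\ell\|\le2\cdot\sqrt2\cdot2^{-(\ell-1)/2}=4\cdot2^{-\ell/2}.
\end{equation}

The matrices $B_\ell=U_\ell S_\ell U_\ell^T$ are symmetric and orthogonal, so $\|B_\ell\|\le1$. Put $\gamma_\ell=\cos2\phi_\ell=(1+\mu_\ell^2)^{-1/2}$ and $C_\ell=-\mu_\ell U_\ell Z_\ell$. Since $C_\ell S_\ell C_\ell^T=\mu_\ell^2B_\ell$, multiplying out gives
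\[
B_{\ell+1}=\gamma_\ell\begin{pmatrix}S_\ell&S_\ell C_\ell^T\\C_\ell S_\ell&-B_\ell\end{pmatrix}
=\begin{pmatrix}E&0\\C_\ell&E\end{pmatrix}
\begin{pmatrix}\gamma_\ell S_\ell&0\\0&-\gamma_\ell^{-1}B_\ell\end{pmatrix}
\begin{pmatrix}E&C_\ell^T\\0&E\end{pmatrix}.
\]
Apply this identity for $\ell=p-1,\dots,a$, and let $B$ be $B_p$ without its last $2^a$ rows and columns. We obtain $B=MDM^T$, and \eqref{eq:flat} gives the bound on $M$. The last entries of $D$ have absolute value $\gamma_a\prod_{\ell=a+1}^{p-1}\gamma_\ell^{-1}$. Since $\mu_\ell\le\gamma_\ell^{-1}\le2\mu_\ell$, the bound on $D$ follows.
\end{proof}

We can now finish the proof of Theorem \ref{th:main}. If $b>n/2$ or $n<2^{13}$, the right side of \eqref{eq:main} is $O(b+\log n)$, and the trivial bound $\rho(n,b)\ge1$ suffices. Otherwise, put
\[
a=10,\qquad p=\Big\lfloor\log\frac n4\Big\rfloor,\qquad q=\Big\lfloor\log\frac n{4b}\Big\rfloor,\qquad
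\mu_\ell=\begin{cases}2^{b+\ell/2-2},&\ell<q,\\2^{\ell/2-2},&\ell\ge q.\end{cases}
\]
In the matrix $M$ of Lemma \ref{le:example}, the blocks with $\ell<q$ contain at most $2^q$ columns, and their multipliers are bounded by $2^b$. Take $s_j=b+1$ for these columns. The remaining multipliers are bounded by $1$, and there we take $s_j=1$. Then $\sum_js_j\le2^p+b2^q\le n/2\le n-b$. By Lemma \ref{le:blow},
\[
\log\rho(n,b)\ge\sum_{\ell=11}^{p-1}\Big(\frac\ell2-2\Big)+b(q-11)-(b+4)
=\frac14\log^2n+b\log\frac nb+O(b+\log n).
\]
This matches \eqref{eq:upper}, and Theorem \ref{th:main} is proved.

Because the upper bound holds for all admissible pairs, it also applies to computed factors. Suppose that a computed pair $(\widehat L,\widehat T)$ is admissible and satisfies, entrywise,
\[
\widehat L\widehat T\widehat L^T=A+\Delta A,\qquad|\Delta A|\le\eta\,|\widehat L|\,|\widehat T|\,|\widehat L|^T .
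\]
This is the form of the rounding error bound in \cite{ballard}, where $\eta$ is of the order of $n$ times the unit roundoff. Lemma \ref{le:pairs} gives $\|\Delta A\|\le\eta n^2\rho(n,b)(\|A\|+\|\Delta A\|)$. Hence
\[
\|\Delta A\|\le2\eta n^2\rho(n,b)\,\|A\|\qquad\text{whenever}\quad\eta n^2\rho(n,b)\le\tfrac12 .
\]

\section{Growth factor bounds for rank revealing panel pivoting}\label{sec:rr}

The examples above exploit the ill conditioned triangular blocks that partial pivoting can produce. We now change the factorization \eqref{eq:panel} so that these blocks do not occur. Let $\tau\ge1$. A \emph{$\tau$-rule} selects $b$ rows of each panel, or all its rows if there are fewer. It moves them to the top and writes
\[
V_\nu=\begin{pmatrix}E\\C\end{pmatrix}H_{\nu+1,\nu},\qquad\|C\|\le\tau .
\]
The algorithm is otherwise unchanged. Then $L$ has identity diagonal blocks, $\|L\|\le\tau$, and $T$ is symmetric and block tridiagonal.

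Such rules exist even for $\tau=1$. Take a matrix with $b$ independent columns whose range contains that of $V_\nu$, select $b$ rows of largest absolute determinant, and use Cramer's rule. For $\tau>1$, a strong rank revealing QR factorization \cite{gu} finds suitable rows efficiently. This way of treating a panel is due to Khabou, Demmel, Grigori and Gu \cite{khabou}, who used it for LU factorization. Their growth bound is exponential in $n/b$.

To bound the growth in the symmetric factorization, let $\omega(i)=\lceil i/b\rceil$. The argument for \eqref{eq:zero} shows that $G[K,J]\ne0$ requires $\omega(K_s)\ge\omega(J_s)-1$ for all $s$. It also shows that $T[I,J]\ne0$ requires $|\omega(I_s)-\omega(J_s)|\le1$ for all $s$. For each $J$ this leaves at most $(3b)^k$ sets $I$, and every $K$ that contributes to the Cauchy--Binet expansion of $T[I,J]$ has
\[
d(I,K)=\sum_s\big(\omega(I_s)-\omega(K_s)\big)\le2k .
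\]
Put $z=1/(3b\tau)$ and $W=\diag(z^{\omega(i)})$. The rows of $WLW^{-1}-E$ have $1$-norm at most $b\tau z/(1-z)\le1/2$. Hence the rows of $WL^{-1}W^{-1}$ have $1$-norm at most $2$, and
\[
\sum_Kz^{d(I,K)}L^{-1}[I,K]\le2^k .
\]
It follows that $T[I,J]\le2^kz^{-2k}\alpha_J$, and so $\Phi_k\le(54\,b^3\tau^2)^k\,\Gamma_k$. Lemma \ref{le:rec}, with the constant function $\beta=\log(54\,b^3\tau^2)$, gives the upper bound in the following theorem.

\begin{theorem}\label{th:rr}
Let $1\le b<n$ and $\tau\ge1$. For every $\tau$-rule, the supremum of the growth factor in exact arithmetic is
\[
n^{\frac14\log_2n+O(\log(2b\tau))}.
\]
In particular, for fixed $\tau$ it is $n^{O(\log n)}$, uniformly in $b$.
\end{theorem}

Examples for the lower bound again come from Lemma \ref{le:example}. Take
\[
a=\lceil2\log(b\tau)\rceil+11,\qquad p=\lfloor\log(n/4)\rfloor,\qquad\mu_\ell=2^{3+(\ell-a)/2}.
\]
If $p\le a$, then $\log n=O(\log(2b\tau))$, and it suffices to note that $A=E$ has growth at least $1$. Otherwise the multipliers in $M$ are at most $2^{5-a/2}<1/(b\tau)$, and
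\[
\log\|D\|\ge\tfrac14(p-a-1)^2-4=\tfrac14\log^2n+O(\log(2b\tau)\log n).
\]
Pad $M$ with identity rows and columns, and $D$ with zeros, so that $b$ new indices come first and the order of every diagonal block of $M$ becomes a multiple of $b$. Since $b\le2^a$, the order is now at most $b+2^{p+1}\le n$, and we pad at the end to reach $n$. Call the results $L$ and $T$, and add $\varepsilon>0$ to the $b$th subdiagonal and superdiagonal of $T$.

Apply the algorithm to $LTL^T$. As long as it follows these factors, each panel with more than $b$ rows is $\varepsilon\binom EC$ with $\|C\|<1/(b\tau)$. If the rule omitted row $i$ of $E$, every selected row would have its $i$th entry smaller than $\varepsilon/(b\tau)$ in absolute value. No combination of these rows with coefficients bounded by $\tau$ could then reproduce the omitted row. So the selection is forced, and the algorithm returns $T$ up to permutations within blocks. Letting $\varepsilon\to0$ completes the proof of Theorem \ref{th:rr}.

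\section{Conclusion}\label{sec:conclusion}

With partial pivoting in the panels, the worst-case growth factor of the block Aasen algorithm is $\binom nb\,n^{\frac14\log_2n}$, up to a factor $2^{O(b+\log n)}$. It is subexponential whenever $b=o(n)$, while for $2b+1\le n\le3b+2$ it equals $2^{n-1}$, the worst case of Gaussian elimination with partial pivoting. Rank revealing panel pivoting with a fixed threshold replaces the binomial factor by $n^{O(\log(2b))}$, at the price of a half-bandwidth of $2b-1$ in $T$. We have not analyzed the rounding errors of that variant. The exact value of $\rho(n,b)$ for $n\ge3b+3$ remains undetermined.

\begin{thebibliography}{99}
\bibitem{ballard} G.~Ballard, D.~Becker, J.~Demmel, J.~Dongarra, A.~Druinsky, I.~Peled, O.~Schwartz, S.~Toledo, and I.~Yamazaki. Communication-avoiding symmetric-indefinite factorization. \emph{SIAM J. Matrix Anal. Appl.}, 35:1364--1406, 2014.
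\bibitem{aasen} J.~O. Aasen. On the reduction of a symmetric matrix to tridiagonal form. \emph{BIT}, 11:233--242, 1971.
\bibitem{higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.
\bibitem{cheng} S.~H. Cheng. \emph{Symmetric Indefinite Matrices: Linear System Solvers and Modified Inertia Problems}. PhD thesis, University of Manchester, 1998.
\bibitem{fenglu} Y.~Feng and L.~Lu. On the growth factor upper bound for Aasen's algorithm. arXiv:1805.08994, 2018.
\bibitem{wilkinson} J.~H. Wilkinson. Error analysis of direct methods of matrix inversion. \emph{J. ACM}, 8:281--330, 1961.
\bibitem{foster} L.~V. Foster. The growth factor and efficiency of Gaussian elimination with rook pivoting. \emph{J. Comput. Appl. Math.}, 86:177--194, 1997.
\bibitem{shah} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
\bibitem{carlson} F.~Carlson. Une in\'egalit\'e. \emph{Ark. Mat. Astr. Fys.}, 25B:1--5, 1934.
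\bibitem{ms} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{gu} M.~Gu and S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 17:848--869, 1996.
\bibitem{khabou} A.~Khabou, J.~W. Demmel, L.~Grigori, and M.~Gu. LU factorization with panel rank revealing pivoting and its communication avoiding version. \emph{SIAM J. Matrix Anal. Appl.}, 34:1401--1429, 2013.
\end{thebibliography}

\end{document}
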